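# Exact Limits of Box-Constrained Projection Algorithms: Uncomputable for Three-View Kaczmarz, Computable for Cimmino

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a consistent linear system, the algorithms of Kaczmarz and Cimmino converge to the same explicitly known point. We show that box constraints separate them. In the first part we construct one fixed 0/1 matrix, which describes planar tomography from three directions after the usual removal of zero rays and their pixels. For this matrix it is undecidable, given consistent rational data, whether the unrelaxed Kaczmarz algorithm, constrained to $[0,1]^n$ and started at zero, converges to the minimal norm solution. The limit is always rational, but no algorithm outputs it exactly. In the second part we treat the Constrained Cimmino and Constrained Cimmino Extended algorithms, with orthogonal projection onto a polyhedron and possibly inconsistent data. Their iterates eventually obey a closed formula, and for rational input their limits can be computed exactly in finitely many steps. We also show that the exact limit of cyclic projections is computable for two rational polyhedra, but not for three. All results concern exact arithmetic.

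**Keywords:** constrained Kaczmarz and Cimmino algorithms, algebraic image reconstruction, active sets, cyclic projections, undecidability

**MS Classification:** 65F10, 90C25, 03D35

## 1 Introduction

Algebraic image reconstruction leads to a linear system

$$Ax=b \tag{1}$$

whose matrix is sparse and usually rank-deficient. The data then admit many images, and the reconstruction is the one that the solver selects. For the two classical solvers this selection is known. If (1) is consistent, Kaczmarz's sequential method and Cimmino's simultaneous method both converge to

$$P_{\mathcal N(A)}x^0+x_{LS}, \tag{2}$$

where $x^0$ is the starting point and $x_{LS}$ the minimal norm solution [21, 17]. Petra, Popa and Schnörr [17] extended Cimmino's method so that (2) remains valid for inconsistent least squares problems.

In practice, prior knowledge $x\in\mathcal B$, typically $\mathcal B=[0,1]^n$, is imposed by projecting the iterates onto $\mathcal B$. This goes back to the Algebraic Reconstruction Technique (ART) [10]. Convergence was studied for Kaczmarz-type methods in [12, 19] and for Cimmino-type methods in [17]. These results place the limit in a solution set, but do not identify it. In [17, Section 6.3] the limits are compared numerically with nonnegative solutions of minimal norm, and it is asked which starting points give a solution of minimal $\ell_1$-norm.

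Without constraints, (2) tells us whether a given starting point leads to a given solution. We ask what can replace (2) when constraints are present. The convergence theories of the two methods run in parallel, so one might expect a common answer. The answers are in fact opposite.

For Kaczmarz's method no effective replacement exists. In Section 3 we use the parallel beam geometry with angles $0^\circ,45^\circ,90^\circ$, the removal of zero rays, the box $[0,1]^n$ and the starting point $0$, all of which occur in the experiments of [17]. Already for one fixed matrix and consistent rational data, it is undecidable whether the unrelaxed constrained algorithm converges to $x_{LS}$ (Theorem 1). With one more row and column, and fixed data, it is undecidable which starting points lead to the minimal $\ell_1$-norm solution (Corollary 1).

For Cimmino's method a replacement exists. In Section 4 we let $\mathcal B$ be any polyhedron and prove that the iterates of both constrained algorithms of [17] are eventually given by a finite sum of real exponential terms (Theorem 2). For rational input, this yields a terminating algorithm for the exact limit (Theorem 3). Neither consistency nor strict complementarity is assumed. Section 5 gives consequences for cyclic projections and for the relaxation method of Agmon, Motzkin and Schoenberg [1, 16].

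Several earlier results are related. Piecewise linear recurrent networks can simulate Turing machines [20], and stability of saturated linear systems is undecidable [2]. Our Lemma 3 is a variant of those simulations. Every singular strict contraction is a product of orthogonal projections [13], so complicated trajectories are plausible when the matrix may be chosen freely. Here the matrix is dictated by three families of parallel lines, and the computation must affect the limit of an iteration that always converges. For optimization methods, PSPACE-hardness of prediction is known for the simplex method [8] and for online gradient descent [5]. We know of no earlier undecidability result for constrained ART.

On the positive side, the classical identification theorem for projected gradients assumes nondegeneracy [4]. Our proof combines the two-step energy of Goles and Olivos [9], an error bound argument in the manner of Luo and Tseng [14], and a discrete analogue of Weiss's monotonicity formula [22]. Lemma 7 is akin to Kohlberg's theorem on invariant half-lines [11], but its maps need not be nonexpansive.

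Throughout, $\|\cdot\|$ is the Euclidean norm, $P_{\mathcal S}$ is the orthogonal projection onto a closed convex set $\mathcal S$, and $y_+=\max(y,0)$. The vector of ones is $\mathbf 1$. The $m\times n$ matrix $A$ has rows $A_i$, columns $A^j$, null space $\mathcal N(A)$ and range $\mathcal R(A)$. As in [17], no row or column vanishes and $\operatorname{rank}A\ge2$. Polyhedra are nonempty. To *compute a rational vector exactly* means to output its numerators and denominators.

## 2 The constrained algorithms revisited

Let $\mathcal B$ be a polyhedron and $H_i=\{x: A_i^Tx=b_i\}$.

**Algorithm Constrained Kaczmarz (CK).** Let $x^0\in\mathcal B$; for $k=0,1,\dots$ do

$$x^{k+1}=P_{\mathcal B}P_{H_m}\cdots P_{H_1}x^k .$$

By **ART** we mean the variant in which $P_{\mathcal B}$ follows every $P_{H_i}$. When $\mathcal B$ is a box, we call an application of $P_{\mathcal B}$ *clipping*.

For Cimmino's method, choose positive weights with $\sum_i\omega_i=\sum_j\alpha_j=1$. Let $R$ have the columns $2\omega_iA_i/\|A_i\|^2$, and put

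$$T=I-RA,\qquad \mathfrak T=I-2\sum_j\alpha_j\frac{A^j(A^j)^T}{\|A^j\|^2}.$$

Both matrices are symmetric, with spectrum in $(-1,1]$; see [17, Lemmas 2 and 4].

**Algorithms Constrained Cimmino (CC) and Constrained Cimmino Extended (CCE).** Let $x^0\in\mathcal B$; for $k=0,1,\dots$ do

$$x^{k+1}=P_{\mathcal B}(Tx^k+Rb^{k+1}), \tag{3}$$

where $b^k=b$ for CC and $b^k=b-\mathfrak T^kb$ for CCE.

We first record standard convergence facts.

**Lemma 1** *(i) If (1) has a solution in $\mathcal B$, then CK and ART converge to such a solution. None of their projections increases the distance to any such solution.*

*(ii) CC and CCE converge for every $b$.*

*Proof.* Part (i) is the convergence theorem for cyclic projections [3].

For (ii), $b^k$ converges geometrically to a vector $\bar b$. The map $F(x)=P_{\mathcal B}(Tx+R\bar b)$ is averaged. Its fixed points are the minimizers of a weighted least squares function on $\mathcal B$, which exist because $\mathcal B$ is a polyhedron. Hence every orbit of $F$ converges. Nonexpansiveness gives

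$$\|x^{N+j}-F^j(x^N)\|\le\sum_{k>N}\|R(b^k-\bar b)\| ,$$

so $\{x^k\}$ is a Cauchy sequence. □

**Lemma 2** *If $A,b,x^0$ and the box $\mathcal B$ are rational and (1) has a solution in $\mathcal B$, then the limit $x^\infty$ of CK or ART is rational.*

*Proof.* Let $J$ be the set of coordinates in which $x^\infty$ attains a bound. Eventually only coordinates in $J$ are clipped. From then on every correction is orthogonal to $\{v\in\mathcal N(A):v_J=0\}$. Thus, for large $k$, the point $x^\infty$ is the projection of the rational point $x^k$ onto the rational affine space $\{x: Ax=b,\ x_J=x^\infty_J\}$. □

We shall see that there is in general no way of telling when $k$ is large enough.

## 3 Constrained Kaczmarz algorithm

Pixels are points $(i,j)$ of a square grid in $\mathbb Z^2$. We use the coordinates

$$(\pi_1,\pi_2,\pi_3)=(j,\ i-j,\ -i),\qquad \pi_1+\pi_2+\pi_3=0 .$$

The rays of *view* $\nu\in\{1,2,3\}$ are the lines $\pi_\nu=\text{const}$. Each ray measures the sum of its pixels. Intersection lengths would only rescale the rows, which does not affect Kaczmarz's method. A sweep processes views 1, 2, 3 in turn, and view numbers are read modulo 3.

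The *reduced system* is obtained by deleting each ray with measurement zero, together with all pixels on it. This preserves the nonnegative solutions; see [17, Section 6.2] and [18].

### 3.1 Counter machines and ring networks

A counter machine has finitely many states and finitely many nonnegative integer counters. In state $i$ it tests whether counter $j(i)$ is zero. Each outcome $\tau=(i,0)$ or $\tau=(i,+)$ either halts the machine, or prescribes a new state and counter increments $\delta_{\tau,j}\in\{-1,0,1\}$ that keep the counters nonnegative.

By Minsky's theorem [15], there is a machine for which the set

$$\mathcal H=\{N\ge0:\ \text{it halts when started in state 1 with counters }(N,0,\dots,0)\}$$

is undecidable. We fix this machine.

A *ring network* is a finite directed graph without multiple edges. Its nodes lie in layers $1,\dots,L$, where $6\mid L$, and each edge leads to the next layer modulo $L$. Some edges leaving layers divisible by 3 are *marked*. A marked edge is the only edge leaving its node.

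At time $t\ge1$, each edge $a$ has a value $\operatorname{val}_t(a)$, which is zero unless $a$ leaves layer $t$ modulo $L$. The values at time 1 are the input. At time $t\ge2$, each node forms the sum $y$ of the values $\operatorname{val}_{t-1}$ on its incoming edges. Its unmarked outgoing edges receive $y$. A marked edge receives $\max(y,0)$ if $t$ is odd and $\min(y,0)$ if $t$ is even.

**Lemma 3** *There are a ring network, a node $o$ in layer $L$ with one incoming and no outgoing edge, and rational inputs depending affinely on $2^{-N}$, with the following properties.*

*(i) If $N\notin\mathcal H$, the edge into $o$ always has value zero, and $\operatorname{val}_t\ne0$ for every $t$.*

*(ii) If $N\in\mathcal H$, the edge into $o$ has a nonzero value exactly once, this value is positive, and $\operatorname{val}_t=0$ for large $t$.*

*Proof.* Encode a configuration by $w=(q,\gamma)$, where $q$ is the indicator vector of the state and $\gamma_j=2^{-n_j}$ when counter $j$ holds $n_j$. For arbitrary $w$ define

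$$\sigma=\sum_iq_i,\qquad y\wedge y'=(y+y'-\sigma)_+,$$

$$\beta_{(i,0)}=q_i\wedge(2\gamma_{j(i)}-\sigma)_+,\qquad \beta_{(i,+)}=q_i-\beta_{(i,0)} .$$

On a code we have $\sigma=1$, so $y\wedge y'=yy'$ whenever $y\in\{0,1\}$ and $y'\in[0,1]$. Also $(2\gamma_j-\sigma)_+$ indicates whether $n_j=0$. Hence $\beta$ indicates the outcome that occurs. Define $\Psi(w)=(q',\gamma')$ and $h(w)$ by

$$q'_l=2\sum_{\tau\text{ leads to }l}\beta_\tau,\qquad 
\gamma'_j=\sum_{\tau\text{ does not halt}}2^{1-\delta_{\tau,j}}(\beta_\tau\wedge\gamma_j),\qquad 
h=\sum_{\tau\text{ halts}}\beta_\tau .$$

In a nonhalting step, $\Psi(w)$ is twice the next code and $h(w)=0$. In a halting step, $\Psi(w)=0$ and $h(w)=1$. Both maps are positively homogeneous and are built from addition, negation and $(\cdot)_+$.

Represent each quantity $y$ in this computation by two edges with values $(y,-y)$. Negation exchanges their roles. Addition is performed separately on first and second edges. To form $(y_+,-y_+)$, pass the first value through a marked edge leaving a layer $\equiv3\pmod 6$, and the second through one leaving a layer $\equiv0\pmod6$.

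Nodes can copy values, and paths can delay them. We may therefore arrange the computation in $L$ layers, with $6\mid L$, so that layer 1 emits $(w,-w)$ at time 1 and $(\Psi(w),-\Psi(w))$ at time $L+1$. Lead the first edge representing $h(w)$ along a path to $o$. Take the code of the initial configuration as $w$. □

### 3.2 The test images

Call the edges of this network *proper*, and call its nodes other than $o$ *gates*. Fix an integer $s$ at least four times the largest degree. Add outgoing *pendant* edges to each gate, each ending in a new node of the next layer, until the gate has total degree $s$. At least three quarters of the edges at each gate are then pendant.

The *view* of a node is its layer modulo 3. We turn nodes into rays and edges into pixels.

**Lemma 4** *There is a set $\Omega\subset\mathbb Z^2$, consisting of one pixel for each edge and eight cube pixels $v_\eta$, $\eta\in\{0,1\}^3$, with the following properties.*

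*(i) Each node has a ray in its view, which meets $\Omega$ exactly in the edges at that node. The ray of $o$ additionally contains $v_{000}$ and $v_{001}$.*

*(ii) In its remaining view, each edge is the only pixel of $\Omega$ on its ray.*

*(iii) The rays of view $\nu$ pair the cube pixels that differ only in $\eta_\nu$. Apart from the ray of $o$, these rays contain no other pixel of $\Omega$.*

*(iv) Every point of $\mathbb Z^2$ whose three rays meet $\Omega$ belongs to $\Omega$.*

*Proof.* Introduce an indeterminate $X_g$ for each node $g$, and four more, $Y,Z_1,Z_2,Z_3$. If $g$ has view $\nu$, place the edge $g\to g'$ at

$$\pi_\nu=X_g,\qquad \pi_{\nu+1}=X_{g'},\qquad \pi_{\nu+2}=-X_g-X_{g'} .$$

Place $v_\eta$ at

$$\pi_1=Y-\eta_2Z_2+\eta_3Z_3,\quad 
\pi_2=-X_o-Y+\eta_1Z_1-\eta_3Z_3,\quad 
\pi_3=X_o-\eta_1Z_1+\eta_2Z_2 .$$

The equalities between these linear forms within a view are exactly those in (i)–(iii).

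Suppose that three of the forms, one from each view, have sum zero. Assume first that they involve only the $X_g$. Each form then has coefficient sum $1$ or $-2$. So they are $X_g$, $X_{g'}$ and $-X_g-X_{g'}$, the coordinates of an edge.

Otherwise, cancellation of $Y,Z_1,Z_2$ forces the first two forms to be cube coordinates. Cancellation of $Z_3$ forces them to use the same $\eta_3$. They therefore belong to one cube pixel, and so does the third form.

Finally, substitute integers at which none of the finitely many nonzero differences and triple sums vanishes. □

Fix a square grid containing $\Omega$. Choose a rational $\varepsilon>0$ such that

$$\frac\varepsilon s\|\operatorname{val}_1\|<\frac14\qquad\text{for all }N. \tag{4}$$

The image $x^*=x^*(N)$ vanishes outside $\Omega$. On $\Omega$ it has the following values.

- A marked edge has value $1$.
- An unmarked proper edge $a$ has value $\frac12+\frac\varepsilon s\operatorname{val}_1(a)$.
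- The pendant edges of a gate in view 1 have a common value, chosen so that the mean over the edges at that gate is $\frac12$. This value lies in $[\frac13,\frac23]$. Other pendant edges have value $\frac12$.
- The pixel $v_\eta$ has value $1-(\eta_1+\eta_2)/4$ if $\eta_3=0$, and $\frac12$ if $\eta_3=1$.

Call the marked edges and $v_{000}$ *saturated*. They have value 1, and all other values on $\Omega$ lie in $[\frac14,\frac34]$.

By Lemma 4 (iv), the reduced system has exactly the unknowns $\Omega$. Its matrix $A$ does not depend on $N$. From now on $x^*$ is restricted to $\Omega$, and $b=Ax^*$.

A null vector vanishes on all edges by (ii), and alternates on the cube by (iii). Hence

$$\mathcal N(A)=\operatorname{span}\{\chi\},\qquad \chi(v_\eta)=(-1)^{\eta_1+\eta_2+\eta_3},\qquad \chi=0\text{ on edges}. \tag{5}$$

Since $\langle\chi,x^*\rangle=0$, we have $x^*=x_{LS}$. In particular, the unconstrained algorithm started at zero recovers every one of these images.

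### 3.3 The limit

Run CK or ART with $\mathcal B=[0,1]^n$ and $x^0=0$. *Stage $t$* processes view $t$ modulo 3, including any clipping. Rays of one view are disjoint, so ART amounts to clipping after every view. CK clips after view 3 only.

Let $e^t$ be the iterate after stage $t$ minus $x^*$. Projection onto the hyperplane of a ray subtracts the mean error on that ray from each of its pixels.

**Lemma 5** *For both algorithms, $e^2$ vanishes on the cube, and clipping only ever lowers saturated pixels. Moreover, for every $t\ge1$,*

$$e^t_a=\varepsilon(-1/s)^t\operatorname{val}_t(a)\quad\text{for each proper edge $a$ leaving a node of view $t$}, \tag{6}$$

$$e^t_a=0\quad\text{for each edge $a$ leaving a node of view $t+1$}. \tag{7}$$

*Proof.* An edge as in (7) is alone on its ray in view $t$. This proves (7).

Stage 1 gives each pixel the mean of $x^*$ on its ray, so nothing is clipped. On a gate this mean is $\frac12$, which proves (6) for $t=1$.

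On each face $\eta_3=\text{const}$, the image is a sum of a function of $\eta_1$ and a function of $\eta_2$. The first two views therefore remove all error on the cube. Every other ray in view 2 is a singleton or a gate. By (4), (6) and (7), the error after the projections of stage 2 has norm below $\frac14$. Lemma 1 (i) preserves this bound, so only saturated pixels can leave $[0,1]$, and only upwards.

Assume (6) at time $t$, and consider a gate of view $t+1$. Its incoming edges are proper and satisfy (6). Its outgoing edges have error zero by (7). The ray has $s$ pixels, so projection gives each outgoing edge the error

$$\varepsilon(-1/s)^{t+1}y,$$

where $y$ is the sum of the incoming values. Unmarked edges are not clipped. Marked edges leave view 3, after which both algorithms replace their error by its minimum with zero. This replaces $y$ by $\max(y,0)$ if $t+1$ is odd, and by $\min(y,0)$ if $t+1$ is even. Thus (6) holds at time $t+1$. □

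**Theorem 1** *There are a fixed square grid and rational images $x^*(N)$ with values in $[0,1]$, depending affinely on $2^{-N}$, whose reduced three-view systems have the same 0/1 matrix $A$. Each image is the minimal norm solution of its reduced system. For CK and for ART, with $\mathcal B=[0,1]^n$, $x^0=0$ and $b=Ax^*(N)$, the limit $x^\infty(N)$ is rational and*

$$x^\infty(N)=x^*(N)\iff N\notin\mathcal H. \tag{8}$$

*Consequently, it is undecidable whether the image is recovered. No algorithm computes $x^\infty(N)$ exactly, and no computable function of $N$ bounds its denominators.*

*Proof.* Rationality is Lemma 2. By Lemma 1 and (5), $x^\infty-x^*$ is a multiple of $\chi$. It therefore suffices to follow $\langle\chi,e^t\rangle$, which starts at zero. Projections onto the $H_i$ preserve this quantity. By Lemma 5, clipping changes it only by lowering $v_{000}$, and then decreases it strictly.

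After stage 2, the error on the cube remains zero until a nonzero value arrives at $o$. If $N\notin\mathcal H$, this never happens, so $x^\infty=x^*$.

If $N\in\mathcal H$, the edge into $o$ has a positive value at some time $t\equiv L-1\pmod L$. Since $t$ is odd, its error is negative by (6). The next projection on the ray of $o$ raises $v_{000}$ above 1. This ray belongs to view 3, so both algorithms clip it. Hence $\langle\chi,x^\infty-x^*\rangle<0$. This proves (8), and with it undecidability and the impossibility of exact computation.

Suppose that a computable $D(N)$ bounded the denominators. Run the machine and the iteration side by side, until the machine halts or $\|x^k-x^*\|<1/D(N)$. By (8), one of these events occurs. In the second case $\|x^\infty-x^*\|<1/D(N)$, which forces $x^\infty(v_{000})=1$ and thus $x^\infty=x^*$. This would decide $\mathcal H$. □

The input can also be placed in the starting point.

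**Corollary 1** *There are a fixed 0/1 matrix and a fixed rational right-hand side whose unique minimal $\ell_1$-norm solution lies in $[0,1]^n$, such that the following is undecidable: given a rational $x^0\in[0,1]^n$, does CK with $\mathcal B=[0,1]^n$ converge to that solution? The same holds for ART.*

*Proof.* Take $b=Ax^*(0)$ and

$$x^0=\tfrac12\mathbf 1+x^*(0)-x^*(N).$$

The two images differ by less than $\frac14$ in each pixel, and only on edges leaving layer 1. Thus $x^0\in\mathcal B$, and nothing is clipped in stage 1. View 1 removes constant errors, so the error relative to $x^*(0)$ after this stage is the vector $e^1$ above. The saturated pixels are unchanged, so all later errors are unchanged too.

Now append an unknown $x_w$, with $x_w^0=x_w^*=0$, and a last equation $x_w+x(v_{110})=\frac12$. The null space is spanned by $\chi$, extended by $\chi_w=-1$. For small $|\lambda|$,

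$$\|x^*+\lambda\chi\|_1=\|x^*\|_1+|\lambda| .$$

By convexity, $x^*$ is the unique solution of minimal $\ell_1$-norm.

The new equation has no effect while the cube has zero error. Clipping can only raise $x_w$, which decreases $\langle\chi,e^t\rangle$. Hence the proof of (8) still applies. □

**Remark 1** Only upper bounds are used in Theorem 1. Substitute $\mathbf 1-x$ for $x$, and recall that view 1 identifies all constant starting points. For the same $A$, the constraint $x\ge0$ alone and $x^0=0$, it follows that one cannot decide whether a given pixel vanishes in the limit. Some measurements are then zero, so $A$ is no longer the reduced matrix of the data.

**Remark 2** The limit can still be approximated to any prescribed accuracy. By Lemma 1, $\|x^k-x^\infty\|$ is at most twice the distance from $x^k$ to the set of solutions in $\mathcal B$. Theorem 1 concerns exact questions, such as equality with $x_{LS}$ or the set of active bounds.

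## 4 Constrained Cimmino and Cimmino Extended algorithms

The construction above transports information in one direction around a ring. We now show that symmetry of $T$ rules out such behaviour. It is convenient to allow data of period two, and a subscript $[k]$ will indicate dependence on the parity of $k$ only.

The *rate* of a sequence $\{u^k\}$ is $\limsup\|u^k\|^{1/k}$. A sequence of rate less than 1 is *negligible*, and $\doteq$ denotes equality up to a negligible sequence.

We use the following known description of polyhedral projections.

**Lemma 6** [7, Theorem 4.1.1] *Let $\mathcal B$ be a polyhedron, $q\in\mathbb R^n$ and $p=P_{\mathcal B}q$. Let $K'$ be the intersection of the tangent cone of $\mathcal B$ at $p$ with $(q-p)^\perp$. Then $P_{\mathcal B}(q+w)=p+P_{K'}w$ for all sufficiently small $w$.*

If $\mathcal B=K$ is a cone, then $\pm p\in K'$, and homogeneity gives

$$P_K(t_kq+w^k)=t_kP_Kq+P_{K'}w^k\quad\text{for large }k, \tag{9}$$

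whenever $t_k>0$ and $w^k=o(t_k)$.

The next lemma describes the iteration on a single exponential scale. No bound on $\|S\|$ is assumed.

**Lemma 7** *Let $S$ be symmetric, let $K_{[k]}$ be polyhedral cones, and let $\xi^k$ be negligible. Suppose that $u^k$ has rate at most 1 and that, for large $k$,*

$$u^{k+1}=P_{K_{[k+1]}}\big(Su^k+c_{[k+1]}+\xi^{k+1}\big). \tag{10}$$

*(i) There are vectors $a_{[k]}$ with $u^k=ka_{[k]}+o(k)$.*

*(ii) If $u^k=o(k)$, there are vectors $p_{[k]}$ with $u^k\doteq p_{[k]}$.*

*Proof.* All indices below are large, and $C$ denotes constants independent of $k$. Let $z^k\in\mathbb R^{2n}$ consist of $u^k$ and $u^{k+1}$, with the even-indexed vector first. Put

$$c=(c_{[0]},c_{[1]}),\qquad M=\begin{pmatrix}I&-S\\-S&I\end{pmatrix},\qquad Q_k=\tfrac12\langle Mz^k,z^k\rangle,$$

$$d^k=u^{k+1}-u^{k-1},\qquad \phi_k=\|u^k\|^2 .$$

*Step 1: energy.* The point $u^{k+1}$ minimizes $\frac12\|v-Su^k-c_{[k+1]}-\xi^{k+1}\|^2$ over a cone containing $u^{k-1}$. Since $S$ is symmetric, $\langle c,z^k\rangle-Q_k$ exceeds its predecessor by at least $\frac12\|d^k\|^2$, up to a negligible term. Subtracting the tail sums of the absolute values of these terms, we obtain numbers $W_k$ with

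$$W_k\doteq\langle c,z^k\rangle-Q_k,\qquad W_k-W_{k-1}\ge\tfrac12\|d^k\|^2. \tag{11}$$

Projection onto a cone gives $\phi_{k+1}\doteq\langle Su^k+c_{[k+1]},u^{k+1}\rangle$. Hence $W_k\doteq\langle c_{[k]},u^k\rangle+\frac12(\phi_{k+1}-\phi_k)$. Adding this for $k$ and $k-1$ yields

$$\tfrac12(\phi_{k+1}-\phi_{k-1})\doteq W_k-Q_{k-1}. \tag{12}$$

*Step 2: faces.* Let $V_k$ be the span of the smallest face of $K_{[k]}$ containing $u^k$. Then

$$u^k\doteq P_{V_k}(Su^{k-1}+c_{[k]}). \tag{13}$$

Let $V=V(k)$ be the product of $V_k$ and $V_{k+1}$, ordered as in $z^k$. Only finitely many such spaces occur. Let $N_V$ be the kernel of the symmetric operator $M_V=P_VM|_V$, and put

$$c_V=P_{N_V}c,\qquad r^k=P_Vc-M_Vz^k .$$

By (13), the component of $r^k$ in $V_{k+1}$ is negligible, and its component in $V_k$ is $\doteq P_{V_k}Sd^k$. Consequently

$$c_V=P_{N_V}r^k,\qquad \operatorname{dist}(z^k,N_V)\le C(1+\|d^k\|),\qquad |Q_k|\le C(1+\|d^k\|^2). \tag{14}$$

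If $c_V=0$, then $P_Vc$ lies in the range of $M_V$. Completing the square, with the pseudoinverse $M_V^+$, gives

$$W_k\doteq W_V-\tfrac12\langle r^k,M_V^+r^k\rangle, \tag{15}$$

where $W_V=\frac12\langle P_Vc,M_V^+P_Vc\rangle$ depends only on $V$.

*Step 3: linear growth.* By (11) and the Cauchy–Schwarz inequality, $\|z^k\|\le C+\sqrt{2k(W_k+C)}$. Together with (11) and (14), this gives

$$W_k\le C_1(k+W_k-W_{k-1})$$

for some $C_1>1$. Thus $W_{k-1}\le\theta W_k+k$, where $\theta=1-1/C_1$. Iterating,

$$W_k\le\theta^jW_{k+j}+\sum_{i=1}^j\theta^{i-1}(k+i).$$

The first term tends to zero as $j\to\infty$, because $W_k$ has rate at most 1. As $W_k$ is also nondecreasing, we conclude that

$$W_k=O(k),\qquad \|z^k\|=O(k),\qquad \sum_{j\le k}|Q_j|=O(k). \tag{16}$$

*Step 4: a summable defect.* Put $g^k=d^k-(u^{k+1}+u^{k-1})/k$. Then

$$\frac{u^{k+1}}{k+1}-\frac{u^{k-1}}{k-1}=\frac{k}{k^2-1}\,g^k. \tag{17}$$

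Expanding the square and using (11),

$$\frac{\|g^k\|^2}{k}\le2\,\frac{W_k-W_{k-1}}k-2\,\frac{\phi_{k+1}-\phi_{k-1}}{k^2}+2\,\frac{\phi_{k+1}+\phi_{k-1}}{k^3}.$$

Let $\Phi_N=\sum_{k\le N}\phi_k/k^3$. Summation by parts, (16) and (12) give

$$\sum_{k\le N}\frac{\phi_{k+1}-\phi_{k-1}}{k^2}=4\Phi_N+O(1),\qquad 
\sum_{k\le N}\frac{\phi_{k+1}+\phi_{k-1}}{k^3}=2\Phi_N+O(1),$$

$$\sum_{k\le N}\frac{W_k-W_{k-1}}k=\sum_{k\le N}\frac{W_k}{k^2}+O(1)=2\Phi_N+O(1).$$

The multiples of $\Phi_N$ cancel. Therefore

$$\sum_k\|g^k\|^2/k<\infty. \tag{18}$$

*Step 5: proof of (i).* Consider any sequence of indices along which $g^k\to0$. Along it, $d^k$ is bounded by (16), and $d^k=2u^{k+1}/k+o(1)$.

Let $y\in N_V$ be a unit vector, with components $y'\in V_k$ and $y''\in V_{k+1}$. Then $P_{V_{k+1}}Sy'=y''$ and $P_{V_k}Sy''=y'$. Hence

$$\langle c,y\rangle=\langle r^k,y\rangle=\langle d^k,Sy'\rangle+o(1)=\tfrac2k\langle u^{k+1},y''\rangle+o(1).$$

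By (13), $\langle u^{k+1},y''\rangle=\langle u^k,y'\rangle+O(1)$. Thus $\langle c-z^k/k,y\rangle=o(1)$, uniformly in $y$. With (14), this shows that $z^k/k-c_V\to0$ along the chosen indices.

By (18), $\min_{N\le k\le2N}\|g^k\|\to0$. By (16)–(18) and the Cauchy–Schwarz inequality, the oscillation of $z^k/k$ on $N\le k\le2N$ also tends to zero. So the whole sequence $z^k/k$ approaches the finite set of vectors $c_V$, and its increments tend to zero. It therefore converges.

*Step 6: proof of (ii).* Now $d^k-g^k\to0$, so $d^k\to0$ along a subsequence. Along it $r^k\to0$. Since there are finitely many $c_V$, (14) shows that eventually $c_V=0$ along this subsequence. By (15), $W_k$ is bounded there.

Being nondecreasing, $W_k$ converges to some $W_\infty$. By (11), $d^k\to0$ along the whole sequence. Hence, for all large $k$, we have $c_V=0$ and $W_V=W_\infty$. Now (15) and (11) give

$$0\le W_\infty-W_k\le C(W_k-W_{k-1})+\text{a negligible term}.$$

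It follows that $W_\infty-W_k$ is negligible. So is $d^k$, by (11), and (ii) follows. □

We now remove the exponential scales one at a time.

**Theorem 2** *Let $T$ be symmetric, let $\mathcal B_{[k]}$ be polyhedra, and let $\Lambda\subset(0,1]$ be finite. Suppose that, for large $k$,*

$$x^{k+1}=P_{\mathcal B_{[k+1]}}\Big(Tx^k+\sum_{\mu\in\Lambda}\mu^{k+1}f_{\mu,[k+1]}\Big), \tag{19}$$

*and that $\{x^{2k}\}$ and $\{x^{2k+1}\}$ converge. Then there are a finite set $\Lambda'\subset(0,1]$ and vectors $a_{\mu,[k]},p_{\mu,[k]}$ such that, for all large $k$,*

$$x^k=\sum_{\mu\in\Lambda'}\mu^k\big(ka_{\mu,[k]}+p_{\mu,[k]}\big). \tag{20}$$

*In particular, the set of active constraints eventually has period at most two. These conclusions hold for CC and CCE, for every polyhedron $\mathcal B$, every $b$ and every $x^0\in\mathcal B$.*

*Proof.* Let $e^k$ be $x^k$ minus the limit for its parity. By Lemma 6, for large $k$,

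$$e^{k+1}=P_{K_{[k+1]}}\Big(Te^k+\sum_{\mu\in\Lambda_0}\mu^{k+1}f_{\mu,[k+1]}\Big), \tag{21}$$

with polyhedral cones $K_{[k]}$ and $\Lambda_0=\Lambda\setminus\{1\}$.

If a polyhedron is given by $Gx\le g$, every cone obtained from it by repeated use of Lemma 6 has the form $\{v:G_Iv=0,\ G_Jv\le0\}$ for sets of rows $I,J$. The spans of the faces of all cones below therefore belong to one finite family $\mathcal V$.

Let $\rho$ be the rate of $e^k$. Suppose that the largest $\mu\in\Lambda_0$ exceeds $\rho$, and apply (9) with $t_k=\mu^{k+1}$. Since $e^{k+1}=o(\mu^k)$, the projection of $f_{\mu,[k+1]}$ is zero. We may thus delete this term after changing the cones. Repeating this, we may assume $\Lambda_0\subset(0,\rho]$.

*The case $\rho=0$.* There is no forcing term. Since $e^{k-1}\in K_{[k+1]}$ and $Te^k-e^{k+1}$ lies in the polar cone,

$$\|e^k\|^2=\langle Te^{k-1},e^k\rangle=\langle e^{k-1},Te^k\rangle\le\langle e^{k-1},e^{k+1}\rangle\le\|e^{k-1}\|\,\|e^{k+1}\| .$$

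If $e^k\neq0$ for all large $k$, the positive ratios $\|e^{k+1}\|/\|e^k\|$ are nondecreasing. This contradicts $\rho=0$. So $e^k$ reaches zero and stays there.

*The case $\rho>0$.* The sequence $u^k=\rho^{-k}e^k$ satisfies (10), with $S=T/\rho$ and $c_{[k]}=f_{\rho,[k]}$. Here $c=0$ if $\rho\notin\Lambda_0$, and $\xi^k$ collects the terms with $\mu<\rho$.

By Lemma 7 (i), $\tilde u^k=u^k-ka_{[k]}$ is $o(k)$ for suitable $a_{[k]}$. Dividing (10) by $k$ gives $a_{[k+1]}=P_{K_{[k+1]}}Sa_{[k]}$. Apply (9) with $t_k=k$. The new cone contains $\pm a_{[k+1]}$, so

$$\tilde u^{k+1}=P_{K'_{[k+1]}}\big(S\tilde u^k+c_{[k+1]}-a_{[k+1]}+\xi^{k+1}\big).$$

By Lemma 7 (ii), $\tilde u^k=p_{[k]}+w^k$ with $w^k$ negligible. Another application of Lemma 6 gives

$$w^{k+1}=P_{K''_{[k+1]}}(Sw^k+\xi^{k+1}).$$

Consequently the remainder

$$e^k-\rho^k(ka_{[k]}+p_{[k]})=\rho^kw^k$$

again satisfies a recurrence of the form (21), and its rate is strictly smaller than $\rho$.

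*Termination.* The periodic sequences $a$ and $p$ do not both vanish, since $e^k$ has rate $\rho$. Suppose $\rho\notin\Lambda$, so that $c=0$. Put $y=a$ if $a\ne0$, and $y=p$ otherwise. Then $y_{[k+1]}$ is the projection of $Sy_{[k]}$ onto one of our cones. Hence

$$\rho y_{[1]}=P_{V'}Ty_{[0]},\qquad \rho y_{[0]}=P_VTy_{[1]}$$

for some $V,V'\in\mathcal V$, and $\rho$ is a singular value of $P_{V'}TP_V$.

All positive rates that occur thus lie in a fixed finite set. They decrease strictly, so after finitely many subtractions we reach the case $\rho=0$. This proves (20).

On each parity class, an affine function of (20) is eventually zero or has the sign of its dominant term. This gives the statement on active constraints. Finally, CC and CCE have the form (19) by the spectral decomposition of $\mathfrak T$, and they converge by Lemma 1. □

To compute the limit, we must recognize when the final regime has begun. For a rational polyhedron $\mathcal B=\{x:Gx\le g\}$ and a set of rows $J$, put

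$$Z_J=\{x+G_J^T\lambda:\ x\in\mathcal B,\ G_Jx=g_J,\ \lambda\ge0\}.$$

The nonempty $Z_J$ are computable rational polyhedra that cover $\mathbb R^n$. On $Z_J$, the map $P_{\mathcal B}$ agrees with the affine projection $\Pi_J$ onto $\{x:G_Jx=g_J\}$.

**Algorithm Exact Limit (EL).** For $N=0,2,4,\dots$ and each pair $J_{[0]},J_{[1]}$ with nonempty cells, do:

1. Compute $x^N$ by (3).
2. Define a trial continuation by $\hat x^N=x^N$ and $\hat x^{k+1}=\Pi_{J_{[k+1]}}(T\hat x^k+Rb^{k+1})$.
3. Decide whether $T\hat x^k+Rb^{k+1}\in Z_{J_{[k+1]}}$ for every $k\ge N$. If so, output $\lim\hat x^k$ and stop.

**Theorem 3** *For CC and CCE with rational $A$, $b$, weights, polyhedron $\mathcal B$ and starting point, every step of EL is effective. The algorithm terminates and outputs the exact limit, which is rational. The system (1) need not be consistent, and $\mathcal B$ need not contain a least squares solution.*

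*Proof.* Let $P_0,P_1$ be the linear parts of the two affine projections. Two trial steps act on $(\hat x^k,\mathfrak T^kb,1)$ by a rational block triangular matrix $E$, with diagonal blocks

$$P_0TP_1T,\qquad \mathfrak T^2,\qquad 1 .$$

The first block has the same spectrum as the positive semidefinite matrix $P_0TP_1TP_0$. Thus all eigenvalues of $E$ are real and nonnegative.

Step 3 consists of finitely many conditions of the form $\ell^TE^jv\ge0$ for all $j\ge0$, with rational $\ell$ and $v$. Let $r$ be the order of $E$. For $j\ge r$, the left-hand side equals $\sum_\lambda p_\lambda(j)\lambda^j$, with positive algebraic bases and polynomials whose real algebraic coefficients can be computed. Either all coefficients vanish, or one term dominates from a computable index onwards. Its sign and finitely many evaluations decide the condition.

If the test succeeds, the trial sequence is the true sequence, by induction. The test does succeed for some choice. Indeed, by Theorem 2 the true points $Tx^k+Rb^{k+1}$ eventually have the form (20), so on each parity class they eventually stay in one cell.

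After a successful test, $E^jv$ converges. Decompose $v$ according to the rational direct sum

$$\mathcal N\big((E-I)^r\big)\oplus\mathcal R\big((E-I)^r\big).$$

The first component of $E^jv$ is polynomial in $j$ and convergent, hence constant. The second converges to a fixed vector in the second summand, hence to zero. The limit is therefore the first component of $v$, which is obtained by rational linear algebra. □

**Remark 3** For CC and CCE with rational input, the questions in Theorem 1 and Corollary 1 are therefore decidable. One computes the limit and tests its optimality by linear algebra or linear programming.

## 5 Cyclic projections onto polyhedra

The same arguments locate the boundary for general cyclic projections.

**Theorem 4** *(i) Given two rational polyhedra, possibly disjoint, and a rational starting point, the limits of the even and odd alternating projection iterates are rational and can be computed exactly.*

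*(ii) No algorithm computes the exact limit of cyclic projections onto three rational polyhedra with a common point. This holds even if two of them are affine subspaces and the starting point is zero.*

*(iii) There is a fixed matrix $G$ with entries $0,\pm1$ for which the following is undecidable. Given a feasible rational system $Gx\le g$, does the cyclic relaxation method, with relaxation parameter 1 and starting point zero, reach a solution in finitely many steps?*

*Proof.* (i) The distance between two polyhedra is attained, so both subsequences converge [6]. Apply Theorem 2 with $T=I$ and no forcing. Then use EL, with cells taken alternately from the two polyhedra. The proof of Theorem 3 gives the even limit, and one more projection gives the odd limit.

(ii) In the construction of Section 3, let $\mathcal L_\nu$ be the affine space defined by view $\nu$. Project cyclically onto $\mathcal L_1$, $\mathcal L_2$ and $\mathcal L_3\cap[0,1]^n$. The first two stages are unchanged. Afterwards only upper bounds at saturated pixels can be active.

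The third projection splits over the rays of view 3, each of which contains at most one saturated pixel. If projection onto the ray's hyperplane leaves that pixel at or below 1, it is the required projection. Otherwise the pixel receives the value 1, and its bound has a positive multiplier.

A marked edge is the only proper edge leaving its gate. Therefore (6) and (7) still hold. Moreover, $\langle\chi,e^t\rangle$ decreases by precisely the multiplier at $v_{000}$. The proof of (8) applies again.

(iii) Omit the cube from the construction. Then $x^*$ is the only solution, and (6) and (7) remain valid. If $N\notin\mathcal H$, the error never vanishes, by Lemma 3 (i). If $N\in\mathcal H$, then $\operatorname{val}_t=0$ for some $t$. At the next stage every gate of the current view has zero error on its ray, and all other rays of that view are singletons. Hence $e^{t+1}=0$.

Write each equation as two consecutive opposite inequalities, and append the inequalities of the box. One cycle of the relaxation method is then one step of CK. It terminates exactly when $N\in\mathcal H$. □

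**Remark 4** With only the views $0^\circ$ and $90^\circ$, the reduced pixel set is a Cartesian product. For consistent data the projections for the two views commute, so CK alternates between an affine space and a box. For rational input its limit is computable by Theorem 4 (i). Adding the diagonal view is enough to destroy this.

## 6 Conclusions

The limit formula shared by the methods of Kaczmarz and Cimmino has no common effective extension to constrained reconstruction. For Cimmino's method and its extension, with polyhedral constraints and rational input, symmetry forces an eventual closed form and makes the exact limit computable. For Kaczmarz's method, three views and the box $[0,1]^n$ suffice to encode the halting problem in the question whether an image is recovered.

Our undecidability proof uses unrelaxed projections and the reduced matrix. We do not know whether it extends to other relaxation parameters or to the unreduced three-view matrix. We have also given no bound on the running time of EL.
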